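# Optimal Group-Specific Variable Selection in Multi-Group Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

When $G$ groups have different covariance matrices, each group has its own discriminant directions and its own set of relevant variables. Existing guarantees for recovering these sets rest on an irrepresentability condition and a sample size of order $s\log p$, and they leave the role of $G$ undetermined.

We give a polynomial-time procedure that recovers all $G$ sets once the number of observations per group exceeds a constant multiple of
$$
s+\frac{\log(pG)+\sqrt{r\log(pG)}}{\theta^2}.
$$
Here $s$ is the sparsity, $r$ is the rank of the between-group covariance, and $\theta$ is the minimal signal. The groups are Gaussian with bounded restricted eigenvalues. Irrepresentability is not assumed, and the number and separation of the groups are arbitrary. Minimax lower bounds show that the second term is always necessary, and that the first is necessary whenever $\theta$ is polynomially small in $s$. For fixed $G$ and a nondegenerate projection basis, the same sample size gives classification consistency.

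## 1 Introduction

In high-dimensional discriminant analysis, identifying the variables that separate the groups is often as important as prediction. Under a common covariance matrix, this problem was studied by Kolar and Liu (2015) for two groups, and by Gaynanova et al. (2016) and Gaynanova and Kolar (2015) for several. The last of these papers assumes irrepresentability, $n\gtrsim Gs\log p$, and signals of order $\sqrt{Gs\log p/n}$. For many groups, Abramovich and Pensky (2019) select the variables with unequal marginal means at a squared signal of order $(\log p+\sqrt{G\log p})/n$. Butucea et al. (2023) give necessary and sufficient conditions in the related Gaussian sequence model.

Less is known under unequal covariances. Cai and Zhang (2021) study the classification error of sparse quadratic rules. For two groups, Gaynanova and Wang (2019) recover the joint support of the discriminant directions under irrepresentability, with signals of order $\sqrt{s\log p/n}$. Wang and Wang (2026) extend this projection approach to several groups under the name MGQDA. Their main result, Theorem 2, states that all group-specific supports are recovered with probability $1-\mathcal O(1/\log n)$ when $n\gtrsim s\log p$. It assumes normality, comparable priors, irrepresentability, a covariance bias bound and a minimal signal condition. It does not track the dependence of $n$ on $G$, and it has no accompanying lower bound.

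We keep the target of MGQDA and replace its penalized estimator by an iterative thresholding procedure. Under bounded restricted eigenvalues, this procedure needs neither irrepresentability nor the covariance bias bound. Together with new lower bounds, it shows that the minimax sample size for balanced groups is
$$
n^*\asymp G\left\{s+\frac{\log(pG)+\sqrt{r\log(pG)}}{\theta^2}\right\}. \tag{1}
$$
The upper bound always holds. The lower bound matches it if the second term dominates, or if $\theta\le s^{-\epsilon}$ for a fixed $\epsilon>0$.

Several ingredients come from earlier work. The iteration is a variant of hard thresholding pursuit (Foucart, 2011), run with an enlarged working set as in Jain et al. (2014). Zhang et al. (2025) prove exact recovery for that algorithm in linear regression under a restricted isometry condition. Obozinski et al. (2011) show, under irrepresentability, that several responses can reduce the sample size below $s\log p$. Our normalization step is an exchange algorithm in the sense of Fedorov (1972), applied to ridge leverage scores (El Alaoui and Mahoney, 2015). The lower bound involving $s$ adapts the spectral moment matching that Kong and Valiant (2018) use for noise variance estimation; see also Eldan (2015). We prove it directly because we need exact zeros and constants that are uniform in $\theta$.

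Section 2 describes the procedure, Section 3 states the guarantees, and Section 4 discusses what remains open. Proofs are in the Appendix.

We use the following notation. For a matrix $M$, $M_j$ is its $j$th row, $M_T$ collects the rows in $T$, and $M_{AT}$ has rows in $A$ and columns in $T$. The support of $M$ is its set of nonzero rows. The operator and Frobenius norms are $\|M\|_2$ and $\|M\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Scalar functions act on symmetric matrices through their eigenvalues. We write $[p]=\{1,\dots,p\}$, and $x[A]=\sum_{j\in A}x_j$ for a vector $x$.

## 2 Methodology

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times[G]$, where $p,G\ge2$. Group $g$ has probability $\pi_g>0$, mean $\mu_g$, covariance $\Sigma_g\succ0$ and sample size $n_g$. Put
$$
\mu=\sum_g\pi_g\mu_g,\qquad \Sigma_B=\sum_g\pi_g(\mu_g-\mu)(\mu_g-\mu)^\top,\qquad r=\operatorname{rank}(\Sigma_B)\ge1.
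$$

### 2.1 Background and Motivation

Let $W(\pi)\in\mathbb R^{G\times(G-1)}$ be the matrix of weighted Helmert contrasts (Gaynanova et al., 2016). It is continuous in $\pi$, and its columns are an orthonormal basis of the orthogonal complement of $(\sqrt{\pi_g})_{g\le G}$. Then
$$
\Gamma=[\sqrt{\pi_1}\mu_1,\dots,\sqrt{\pi_G}\mu_G]\,W(\pi)
$$
satisfies $\Gamma\Gamma^\top=\Sigma_B$. Its estimate $\widehat\Gamma$ uses $\hat\pi_g=n_g/n$ and the sample means.

The projection basis of Wang and Wang (2026) is $\Theta=[\Theta_1,\dots,\Theta_G]$, where $\Theta_g=(\Sigma_g+\Sigma_B)^{-1}\Gamma$. Their classifier $h_\Theta$ is the population quadratic discriminant rule applied to $\Theta^\top X$. Let $S_g$ be the support of $\Theta_g$, and put $s_g=|S_g|$, $\bar s=\max_gs_g$ and $S=\bigcup_gS_g$. Note that $r\le\min(G-1,\bar s)$.

We measure the signal of variable $j$ in group $g$ by
$$
\vartheta_{gj}^2=\{\Sigma_g^{-1}-(\Sigma_g+\Sigma_B)^{-1}\}_{jj}.
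$$

**Proposition 2.1.** *Let $\Psi_g=\Sigma_g^{-1}\Gamma$ and $D_g=\Gamma^\top\Sigma_g^{-1}\Gamma$. Then*
$$
\vartheta_{gj}^2=\Psi_{g,j}(I+D_g)^{-1}\Psi_{g,j}^\top\ge\|\Theta_{g,j}\|_2^2,
$$
*and $\vartheta_{gj}>0$ exactly when $j\in S_g$. If $\Sigma_{g,S_gS_g}\succeq I/\kappa$, then $\vartheta_{gj}^2\le\kappa$ and $\sum_j\vartheta_{gj}^2\le\kappa r$.*

A lower bound on $\vartheta_{gj}$ is therefore a weaker requirement than the same bound on $\|\Theta_{g,j}\|_2$. Unlike that row norm, $\vartheta_{gj}$ increases with $\Sigma_B$.

There are three obstacles to attaining (1). The error from estimating $\Sigma_g$ grows with $\Gamma$, which may be arbitrarily large. Squared norms of estimated rows have bias of order $r/n_g$, which can exceed $\theta^2$. Finally, when $n_g\ll s\log p$, the sample covariance need not be well conditioned on every candidate support. The construction below addresses them in this order.

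### 2.2 Proposed Method

The inputs are an eigenvalue bound $\kappa\ge1$ and an error level $\eta\in(0,1/2]$. Set
$$
L=\log(pG/\eta),\qquad \lambda=40\kappa^2(G+L)/n.
$$

Multiplying $\Gamma$ on the right by an invertible matrix preserves the support of every $\Psi_g$. We use this freedom to normalize the contrasts. For $J\subseteq[p]$, let
$$
Q=I+\widehat\Gamma_J^\top\widehat\Gamma_J,\qquad H=\widehat\Gamma Q^{-1/2}.
$$
Start from $J=\emptyset$ and make one of the following moves at a time, updating $Q$ and $H$ after each:

- add some $j\notin J$ with $\|H_j\|_2^2>4\lambda$;
- delete some $j\in J$ with $\|H_j\|_2^2<\lambda$.

Stop when no move is available. From now on $J,Q,H$ denote the final values, and $\hat r=\|H_J\|_F^2$.

**Proposition 2.2.** *If $\lambda\le1/8$, the process stops after at most $n\log(1+\|\widehat\Gamma\|_2^2)$ moves. Every $T$ with $|T|\le1/\lambda$ then satisfies $\|H_T\|_2^2\le5$ and $\|H_T\|_F^2\le\hat r+4$.*

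### 2.3 Sparse Estimation

Fix a group $g$, and write $\Sigma=\Sigma_g$ and $N=\lfloor(n_g-1)/2\rfloor$. Apply $2N$ orthonormal contrasts to its observations, and arrange the results as the rows of two $N\times p$ matrices $U^{(1)},U^{(2)}$. Under normality and given the labels, these rows are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\widehat\Gamma$. Let $\widehat\Sigma^{(i)}=U^{(i)\top}U^{(i)}/N$.

For a candidate support $T$, define the $p\times p$ matrix $P_T$ by
$$
(P_TM)_T=\Sigma_{TT}^{-1}M_T,\qquad (P_TM)_{T^c}=\kappa^{-1}\big(M_{T^c}-\Sigma_{T^cT}\Sigma_{TT}^{-1}M_T\big).
$$
It returns fitted coefficients on $T$ and scaled residuals off $T$. With the clipped inverse $\phi(x)=1/\max\{x,1/(4\kappa)\}$, its sample versions are
$$
\begin{aligned}
(\widehat P^{(i)}_TM)_T&=\frac{N-|T|-1}{N}\,\phi(\widehat\Sigma^{(i)}_{TT})M_T,\\
(\widehat P^{(i)}_TM)_{T^c}&=\kappa^{-1}\big\{M_{T^c}-\widehat\Sigma^{(i)}_{T^cT}\,\phi(\widehat\Sigma^{(i)}_{TT})M_T\big\}.
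\end{aligned}
$$
For $T=\emptyset$, all three matrices equal $I/\kappa$. As is customary for quadratic functionals, we avoid the bias of a squared norm by multiplying independent estimates. The score of variable $j$ is
$$
Z_j(T)=\big\langle(\widehat P^{(1)}_TH)_j,\ (\widehat P^{(2)}_TH)_j\big\rangle.
$$

### 2.4 Optimization Algorithm

For group $g$, put
$$
\rho=\lambda+\frac{L+\sqrt{\hat rL}}{N},\qquad \tau=C_\tau\rho,\qquad k=\lfloor\min(N/16,\,1/\lambda)\rfloor,
$$
where $C_\tau\ge1$ depends only on $\kappa$. Given the current set $T$, form the weights
$$
w_j=\begin{cases}2Z_j(T)-\tau/2,&j\in T,\\ Z_j(T)/2-2\tau,&j\notin T.\end{cases}
$$
The next set $T^+$ maximizes $w[T']$ over $|T'|\le k$. Thus it consists of the indices with positive weight, truncated to the $k$ largest.

Starting from $T=\emptyset$, perform $\lceil192\kappa^4\log n\rceil$ updates and call the result $\widehat S_g$. Each update costs $\mathcal O(pn^2+n^3)$ operations. The procedure does not use $\bar s$, $r$ or $\theta$.

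## 3 Theoretical Results

We work under three assumptions.

- **(C1) Normality:** $X\mid Y=g\sim\mathcal N(\mu_g,\Sigma_g)$ for every $g$.
- **(C2) Restricted eigenvalues:** $\kappa^{-1}I\preceq\Sigma_{g,TT}\preceq\kappa I$ for every $g$ and every $T$ with $|T|\le n$.
- **(C3) Minimal signal:** $\vartheta_{gj}\ge\theta>0$ for every $g$ and $j\in S_g$.

Assumption (C2) replaces the irrepresentability and covariance bias conditions. It is not implied by them, but it holds for all well-conditioned covariance matrices, whatever their correlation pattern. Assumption (C3) holds whenever the nonzero rows of every $\Theta_g$ have norm at least $\theta$. Write $\pi_{\min}=\min_g\pi_g$.

**Theorem 1.** *There are constants $C_\tau$ and $C_*$, depending only on $\kappa$, with the following property. If (C1)–(C3) hold and*
$$
n\pi_{\min}\ \ge\ C_*\left\{\bar s+\frac{L+\sqrt{rL}}{\theta^2}\right\},\qquad L=\log(pG/\eta), \tag{2}
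$$
*then, with probability at least $1-\eta$, $\widehat S_g=S_g$ for all $g$. In particular $\bigcup_g\widehat S_g=S$.*

The theorem holds for every $G$ and every size of $\Sigma_B$. It involves the largest single support rather than the union of the supports. The product $s\log p$ does not appear: if $r\ge L$ and $\theta^2\asymp r/\bar s$, then $\mathcal O(\bar s)$ observations per group suffice. For a fixed distribution satisfying the eigenvalue bounds, $\eta$ may be taken exponentially small in $n$.

To study optimality, let $\mathcal P(s,r,\theta)$ be the class of distributions satisfying (C1) and
$$
\pi_g=1/G,\qquad \tfrac12I\preceq\Sigma_g\preceq2I,\qquad |S|\le s,\qquad \operatorname{rank}(\Sigma_B)\le r,\qquad \min_g\min_{j\in S_g}\|\Theta_{g,j}\|_2\ge\theta.
$$
Put $L_0=\log(pG)$.

**Theorem 2.** *Let $2\le s\le p/2$, $1\le r\le\min(s,G-1)$ and $0<\theta\le1/4$. For a sufficiently small absolute constant $c>0$, suppose that either*

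*(a) $n\le G(L_0+\sqrt{rL_0})/(48\theta^2)$, or*

*(b) $s\theta^2\le r$ and $n\le c\,G\,s^{1-14/\log(1/\theta)}$.*

*Then every estimator $\widehat S$ satisfies $\sup_{\mathcal P(s,r,\theta)}\Pr(\widehat S\ne S)\ge1/4$. This remains true if the estimator is given the group means.*

The restriction $s\theta^2\le r$ reflects the inequality $\bar s\theta^2\le\kappa r$ of Proposition 2.1. Since the means may be known, both bounds measure the cost of the unknown, unequal covariances. By Theorem 1 and part (a), once $n/G$ exceeds a constant multiple of $s+L_0$, the smallest recoverable squared signal has order $G(L_0+\sqrt{rL_0})/n$, for every $r$ and $G$.

Let $n^*$ be the least $n$ at which some estimator recovers $S_1,\dots,S_G$ with probability at least $4/5$ throughout $\mathcal P(s,r,\theta)$.

**Corollary 1.** *Let the parameters be as in Theorem 2, with $s\theta^2\le r$, and fix $\epsilon>0$. If $\theta\le s^{-\epsilon}$ or $s\theta^2\le L_0+\sqrt{rL_0}$, then (1) holds with constants depending only on $\epsilon$. In particular, (1) holds for every such $\theta\le\min(1/4,\sqrt{r/s})$ when $r\le s^{1-2\epsilon}$ or $r\le L_0$.*

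Indeed, the upper bound is Theorem 1 with $\kappa=2$ and $\eta=1/5$. The lower bound follows from Theorem 2, because $s^{14/\log(1/\theta)}\le e^{14/\epsilon}$ when $\theta\le s^{-\epsilon}$.

**Remark 1.** As printed, Theorem 2 of Wang and Wang (2026) allows a penalty level, and hence a minimal signal, of order $(\log p)/n$. Part (a) excludes this when $n\gg\log p$, and the distributions in its proof satisfy irrepresentability. We therefore read their condition with $\sqrt{(\log p)/n}$. For fixed $G$, Theorem 1 attains that order without irrepresentability.

Exact selection also yields a classifier. Let $\widehat\Theta_g$ equal $\{(\widehat\Sigma_g+\widehat\Gamma\widehat\Gamma^\top)_{\widehat S_g\widehat S_g}\}^{-1}\widehat\Gamma_{\widehat S_g}$ on $\widehat S_g$ and zero elsewhere, where $\widehat\Sigma_g$ is the sample covariance of group $g$. Let $\hat h$ be the sample quadratic discriminant rule applied to $\widehat\Theta^\top X$.

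**Theorem 3.** *Let $G$ and $\kappa$ be fixed and $p\to\infty$. Suppose that the conditions of Theorem 1 hold with $\eta=1/p$, and that $\pi_{\min}$ and $\lambda_{\min}(\Theta^\top\Theta)$ are bounded away from zero. Then $\Pr\{\hat h(X)=h_\Theta(X)\}\to1$ for a new observation $X$.*

Theorem 3 of Wang and Wang (2026) requires irrepresentability, $n\gg s^2\log p$, and signals above $s\sqrt{(\log p)/n}$. Here $n\theta^2\gtrsim\log p$ suffices. Our nondegeneracy condition is stronger than their condition (B2), since it concerns the stacked basis. It keeps the matrices $\Theta^\top\Sigma_g\Theta$, which $h_\Theta$ inverts, uniformly nonsingular.

## 4 Discussion

With unequal covariances, every group must supply its own observations, and the two terms in (1) have different origins. The second is the cost of locating one weak variable among $pG$ variable–group pairs. The first is the cost of adjusting for correlation among the relevant variables. The proof of Theorem 2(b) shows that it is incurred even when only one variable is in doubt.

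Our bounds can differ when $\theta=s^{-o(1)}$ and $s\theta^2\gg L_0+\sqrt{rL_0}$, which requires $r\ge s^{1-o(1)}$. The gap is then a factor of order at most $s^{14/\log(1/\theta)}$, and we do not determine the exact order. The guarantees concern the procedure of Section 2, not the convex MGQDA estimator. We have not optimized the constants or carried out a numerical study.

## Appendix

Constants $C$ depend only on $\kappa$, and not on $C_\tau$ or $C_*$. A centered random matrix $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle M,\xi\rangle}\le e^{\sigma^2\|M\|_F^2/2}$ for all $M$. We use four standard facts.

- **(F1)** A $\sigma$-Lipschitz function of a standard Gaussian vector is $\sigma$-sub-Gaussian after centering.
- **(F2)** A centered Gaussian vector in $\mathbb R^d$ with covariance at most $\sigma^2I$ has squared norm at most $\sigma^2(2d+3t)$ with probability at least $1-e^{-t}$ (Laurent and Massart, 2000).
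- **(F3)** For $d\le N$, an $N\times d$ standard Gaussian matrix has least singular value at least $\sqrt N-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F4)** If $V$ is a $d\times d$ Wishart matrix with scale $\Sigma$ and $N>d+1$ degrees of freedom, then $\mathbb EV^{-1}=\Sigma^{-1}/(N-d-1)$ and $(V^{-1})_{jj}\sim(\Sigma^{-1})_{jj}/\chi^2_{N-d+1}$.

### A Proofs of the Propositions

*Proof of Proposition 2.1.* Let $M=\Psi_g(I+D_g)^{-1/2}$. The Woodbury identity gives
$$
\Sigma_g^{-1}-(\Sigma_g+\Sigma_B)^{-1}=MM^\top,\qquad \Theta_g=M(I+D_g)^{-1/2},
$$
which proves the first two claims. Since $\Psi_g$ is supported on $S_g$, we have $\Psi_g^\top\Psi_g\preceq\kappa\Psi_g^\top\Sigma_g\Psi_g=\kappa D_g$. Hence $\|M\|_2^2\le\kappa$. As $M$ has rank $r$, also $\|M\|_F^2\le\kappa r$. ∎

*Proof of Proposition 2.2.* Consider $\log\det Q-2\lambda|J|$. An addition raises it by at least $\log(1+4\lambda)-2\lambda\ge\lambda$. A deletion raises it by at least $\log(1-\lambda)+2\lambda\ge\lambda/2$. It starts at zero and never exceeds $G\log(1+\|\widehat\Gamma\|_2^2)$, which bounds the number of moves. At termination, $H_J^\top H_J\preceq I$ and $\|H_{T\setminus J}\|_F^2\le4\lambda|T|\le4$. ∎

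### B Proof of Theorem 1

#### B.1 Conditioning on the labels

Let $m=n\pi_{\min}\le n/G$, and note that $L>2$. Proposition 2.1 gives $\theta^2\le\kappa$ and $\bar s\le\kappa G/\theta^2$. Hence (2) implies
$$
m\ge C_*L/\kappa,\qquad \lambda\bar s\le\frac{40\kappa^2(\bar s+\kappa L/\theta^2)}{m}\le\frac{40\kappa^3}{C_*}.
$$
By the Chernoff bound, $n_g\ge n\pi_g/2$ for all $g$, except with probability $Ge^{-m/8}\le\eta/2$. Condition on such labels. For large $C_*$, every group satisfies
$$
\lambda\le1/8,\qquad N\ge m/8,\qquad 48\kappa^4\bar s\le k\le n/2. \tag{3}
$$

Define $\widetilde\Gamma$ and $\widetilde\Sigma_B$ using the true means and the weights $\hat\pi_g$. The columns of $\Gamma$ and of $\widetilde\Gamma$ both span the differences of the means, so the rank and the supports $S_g$ are unchanged. The formula $v^\top\Sigma_Bv=\min_x\sum_g\pi_g(v^\top\mu_g-x)^2$ shows that $\widetilde\Sigma_B\succeq\Sigma_B/2$. Therefore
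$$
\Sigma_g^{-1}-(\Sigma_g+\widetilde\Sigma_B)^{-1}\succeq\Psi_g(2I+D_g)^{-1}\Psi_g^\top\succeq\tfrac12\Psi_g(I+D_g)^{-1}\Psi_g^\top.
$$

For the rest of this proof, fix $g$ and write $\Gamma$ for $\widetilde\Gamma$. With $\Sigma=\Sigma_g$, $\Psi=\Sigma^{-1}\Gamma$ and $D=\Gamma^\top\Psi$, we have shown that
$$
\Psi_j(I+D)^{-1}\Psi_j^\top\ge\theta^2/2\qquad(j\in S_g). \tag{4}
$$
The error $E=\widehat\Gamma-\Gamma$ equals $n^{-1/2}[\zeta_1,\dots,\zeta_G]W(\hat\pi)$ with independent $\zeta_h\sim\mathcal N(0,\Sigma_h)$. Thus, for $|T|\le n$, the entries of $E_T$ form a centered Gaussian vector with covariance at most $(\kappa/n)I$.

#### B.2 The normalization

**Lemma 1.** *With probability at least $1-\eta/(4G)$,*
$$
(I+D)/(10\kappa)\preceq Q\preceq C(I+D)\qquad\text{and}\qquad \hat r\le40\kappa^2r.
$$

*Proof.* For $|T|\le n$,
$$
\Gamma_T^\top\Gamma_T\preceq\kappa\,\Gamma_T^\top\Sigma_{TT}^{-1}\Gamma_T\preceq\kappa D. \tag{5}
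$$
Because $\Psi$ is supported on $S_g$, also
$$
D=\Gamma_{S_g}^\top\Sigma_{S_gS_g}^{-1}\Gamma_{S_g}\preceq\kappa\,\Gamma_{S_g}^\top\Gamma_{S_g}. \tag{6}
$$

Let $\ell_j=\Gamma_j(I+D)^{-1}\Gamma_j^\top$ and $J_*=\{j:40\kappa\ell_j\ge\lambda\}$. This set is nonrandom. By (5), $\ell[T]\le\kappa r$ for $|T|\le n$. A subset of $J_*$ with at most $n$ elements therefore has at most $40\kappa^2r/\lambda<n$ elements, so $|J_*|<n$.

Apply (F2) to each row of $E$. Also take a union bound for $u^\top E_{J_*}v$ over $1/4$-nets of the two unit spheres. Except with probability $(p+1)e^{-3L}\le\eta/(4G)$, this gives
$$
\max_j\|E_j\|_2^2\le\lambda/4,\qquad \|E_{J_*}\|_2^2\le C(|J_*|+G+L)/n\le C.
$$

Work on this event. Since $Q\succeq I$ and $\lambda s_g\le1$, Proposition 2.2 gives
$$
\|\Gamma_{S_g}Q^{-1/2}\|_2\le\|H_{S_g}\|_2+\|E_{S_g}\|_F\le\sqrt5+\tfrac12<3.
$$
By (6), $I+D\preceq10\kappa Q$.

For $j\in J$ we have $\|H_j\|_2\ge\sqrt\lambda\ge2\|E_j\|_2$. Hence
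$$
\lambda\le\|H_j\|_2^2\le4\|\Gamma_jQ^{-1/2}\|_2^2\le40\kappa\ell_j.
$$
Thus $J\subseteq J_*$ and $\hat r\le40\kappa^2r$. Finally, by (5),
$$
Q\preceq I+2\Gamma_{J_*}^\top\Gamma_{J_*}+2E_{J_*}^\top E_{J_*}\preceq C(I+D).\qquad∎
$$

#### B.3 Accuracy of the scores

The columns of $\widehat P_T^{(i)}-P_T$ outside $T$ vanish. Because of the clipping, the next bound holds with no exceptional event. This is what permits a union bound over supports when $N\ll\bar s\log p$.

**Lemma 2.** *Fix $T$ and $A$ of size at most $k$, and let $\Delta=(\widehat P_T^{(i)}-P_T)_{AT}$. Then $\Delta-\mathbb E\Delta$ is $C/\sqrt N$-sub-Gaussian, and $\|\mathbb E\Delta\|_2\le C/\sqrt N$.*

*Proof.* Assume $T\ne\emptyset$ and drop the index $i$. Write
$$
U_T=\Xi\,\Sigma_{TT}^{1/2},\qquad U_{A\setminus T}=U_T\beta+\widetilde U,\qquad \beta=\Sigma_{TT}^{-1}\Sigma_{T,A\setminus T},
$$
where subscripts on $U$ select columns. Here $\Xi$ is standard Gaussian and $\|\beta\|_2\le\kappa^2$. The matrix $\widetilde U$ is independent of $\Xi$ and has independent centered Gaussian rows with covariance at most $\kappa I$.

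Let $\psi(x)=1-x\phi(x)=(1-4\kappa x)_+$. The rows of $\Delta$ in $A\cap T$ are rows of
$$
\frac{N-|T|-1}{N}\phi(\widehat\Sigma_{TT})-\Sigma_{TT}^{-1},
$$
and the remaining rows form
$$
\kappa^{-1}\beta^\top\psi(\widehat\Sigma_{TT})-(\kappa N)^{-1}\widetilde U^\top U_T\,\phi(\widehat\Sigma_{TT}). \tag{7}
$$

For symmetric $M,M'$ with eigenpairs $(x_a,u_a)$ and $(x'_b,u'_b)$,
$$
\|f(M)-f(M')\|_F^2=\sum_{a,b}\{f(x_a)-f(x'_b)\}^2\langle u_a,u'_b\rangle^2\le\operatorname{Lip}(f)^2\|M-M'\|_F^2.
$$
Apply this to the $C$-Lipschitz functions $\phi(x^2)$ and $\psi(x^2)$, and to the matrix
$$
N^{-1/2}\begin{pmatrix}0&U_T\\U_T^\top&0\end{pmatrix},
$$
whose square is block diagonal with lower block $\widehat\Sigma_{TT}$. It follows that $\phi(\widehat\Sigma_{TT})$ and $\psi(\widehat\Sigma_{TT})$ are $C/\sqrt N$-Lipschitz functions of $\Xi$. Given $\Xi$, the last term of (7) is centered Gaussian with covariance at most $(C/N)I$, because $x\phi(x)^2\le4\kappa$. Integrating over $\widetilde U$ and then using (F1) proves the first claim.

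By (F4), $\Delta$ would have mean zero if $\phi(x)$ were $1/x$. Clipping is active only if the least singular value of $\Xi$ is below $\sqrt N/2$. Since $|T|\le N/16$, (F3) bounds the probability of this by $e^{-N/32}$. Also, (F4) gives $\mathbb E(\operatorname{tr}\widehat\Sigma_{TT}^{-1})^2\le CN^2$. As $0\le\phi(x)\le1/x$ and $0\le\psi\le1$, the Cauchy–Schwarz inequality yields $\|\mathbb E\Delta\|_2\le CNe^{-N/64}\le C/\sqrt N$. ∎

Define the population scores and the distance to the truth by
$$
v_j(T)=\|(P_T\Gamma Q^{-1/2})_j\|_2^2,\qquad d(T)=|T\triangle S_g|.
$$

**Lemma 3.** *There is $C_0=C_0(\kappa)$ such that, with probability at least $1-\eta/(4G)$, all $T$ and $A$ of size at most $k$ satisfy*
$$
\Big|\sum_{j\in A}\{Z_j(T)-v_j(T)\}\Big|\le\frac12\sum_{j\in A}v_j(T)+C_0\rho\,\{|A|+d(T)\}. \tag{8}
$$

*Proof.* Fix $T$ and $A\neq\emptyset$. Put $q=|A|+d(T)$ and $t=5qL$. Let $\Delta_1,\Delta_2$ be the two independent matrices of Lemma 2. Then $(\widehat P_T^{(i)}H)_A=F+F'+\xi_i$, where
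$$
F=(P_T\Gamma Q^{-1/2})_A,\qquad F'=(P_TE)_AQ^{-1/2}+(\mathbb E\Delta_1)H_T,\qquad \xi_i=(\Delta_i-\mathbb E\Delta_i)H_T.
$$
The sum on the left of (8) equals
$$
2\langle F,F'\rangle+\|F'\|_F^2+\langle F+F',\xi_1+\xi_2\rangle+\langle\xi_1,\xi_2\rangle. \tag{9}
$$

The matrix $(P_TE)_A$ is the image of $E_{A\cup T}$ under a fixed linear map of norm at most $C$. Use (F2), $Q\succeq I$, Lemma 2 and Proposition 2.2. With probability at least $1-e^{-t}$,
$$
\|F'\|_F^2\le C(|A|G+t)/n+C|A|/N\le Cq\rho.
$$

Now condition on $E$, which fixes $F,F',H$ and $\rho$. By Lemma 2 and $\|H_T\|_2^2\le5$, with probability at least $1-2e^{-t}$,
$$
|\langle F+F',\xi_1+\xi_2\rangle|\le C\|F+F'\|_F\sqrt{t/N}\le C\|F+F'\|_F\sqrt{q\rho}.
$$

The last term of (9) is $\delta_1^\top M\delta_2$, where $\delta_i$ lists the rows of $\Delta_i-\mathbb E\Delta_i$ and $M=I_{|A|}\otimes H_TH_T^\top$. Proposition 2.2 gives $\|M\|_2\le5$ and $\|M\|_F^2\le5|A|(\hat r+4)$. Let $\sigma=C/\sqrt N$ and let $z$ be an independent standard Gaussian vector. If $u^2\sigma^4\|M\|_2^2\le1/2$, then
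$$
\mathbb Ee^{u\delta_1^\top M\delta_2}\le\mathbb Ee^{u\sigma z^\top M\delta_2}\le\mathbb Ee^{u^2\sigma^4\|Mz\|_2^2/2}\le e^{u^2\sigma^4\|M\|_F^2}.
$$
Hence, with probability at least $1-2e^{-t}$,
$$
|\langle\xi_1,\xi_2\rangle|\le\frac CN\Big\{\sqrt{|A|(\hat r+4)t}+t\Big\}\le Cq\rho.
$$

Substitute these three bounds in (9). Young's inequality and $\|F\|_F^2=\sum_{j\in A}v_j(T)$ give (8). A pair $(T,A)$ is determined by $(T\triangle S_g,A)$, so at most $(2p)^q$ pairs have a given $q$. The total failure probability is at most $5\sum_{q\ge1}(2pe^{-5L})^q\le\eta/(4G)$. ∎

#### B.4 Convergence of the iteration

Let $B=\Psi Q^{-1/2}$, which has support $S_g$, and let
$$
\mathcal L(M)=\kappa^{-1}\operatorname{tr}\{(M-B)^\top\Sigma(M-B)\}.
$$
Let $e(T)$ be the minimum of $\mathcal L$ over matrices supported in $T$, and define
$$
\Phi(T)=e(T)+\tau(|T|-s_g).
$$
Put $\gamma=1/(24\kappa^4)$ and $\varepsilon=\gamma/48$. We fix $C_\tau=\max(1,C_0/\varepsilon)$, so that $C_0\rho\le\varepsilon\tau$.

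**Lemma 4.** *Suppose that (3) and (8) hold, and that $\|B_j\|_2^2\ge64\kappa^4\tau$ for all $j\in S_g$. Then every $T$ with $|T|\le k$ satisfies*
$$
\tau\,d(T)\le\Phi(T)\qquad\text{and}\qquad\Phi(T^+)\le(1-\gamma/8)\,\Phi(T).
$$

*Proof.* Write $e,d,v,Z$ for the values at $T$. Let $a=|S_g\setminus T|$ and $b=|T\setminus S_g|$. Let $B^T$ attain $e(T)$, and put $R=\kappa^{-1}\Sigma(B-B^T)$. The normal equations give $R_T=0$ and $P_T\Gamma Q^{-1/2}=B^T+R$.

*Population inequalities.* By (C2), $\|B^T-B\|_F^2\le\kappa^2e$. Restricting to the rows in $T\setminus S_g$ and in $S_g\setminus T$ gives
$$
v[T\setminus S_g]\le\kappa^2e,\qquad \tau a\le e/(64\kappa^2). \tag{10}
$$
Since $\Phi(T)=e+\tau(b-a)$, it follows that $\tau d\le\Phi(T)\le e+\tau b$. Moreover,
$$
e=\langle R,B-B^T\rangle\le v[S_g\setminus T]^{1/2}\,\kappa\sqrt e,
$$
and so
$$
v[S_g\setminus T]\ge e/\kappa^2. \tag{11}
$$

Let $|T'|\le k$, $A=T'\setminus T$ and $A'=T\setminus T'$. Let $M$ equal $R$ on $A$, $-B^T$ on $A'$, and zero elsewhere. Then $B^T+M$ is supported in $T'$, and (C2) gives
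$$
e(T')\le e-2\langle R,M\rangle+\|M\|_F^2=e-v[A]+v[A']. \tag{12}
$$

*Comparison with the weights.* By definition,
$$
w[T']-w[T]=\tfrac12Z[A]-2\tau|A|-2Z[A']+\tfrac12\tau|A'|.
$$
Apply (8) to $A$ and to $A'$, and use (12) for the upper bound. This gives
$$
w[T']-w[T]\le\Phi(T)-\Phi(T')+3\varepsilon\tau d, \tag{13}
$$
$$
w[T']-w[T]\ge\Lambda(T')-3\varepsilon\tau d, \tag{14}
$$
where $\Lambda(T')=\frac14v[A]-3\tau|A|-3v[A']+\frac14\tau|A'|$.

*A good competitor.* We exhibit $T'$ with $|T'|\le k$ and $\Lambda(T')\ge\gamma\Phi(T)/4$. If $a=0$, then $e=0$, and by (10) the choice $T'=S_g$ gives $\Lambda(T')=\tau b/4=\Phi(T)/4$.

If $a\ge1$, take $A=S_g\setminus T$. Let $A'$ consist of the $\lfloor\gamma b\rfloor$ elements of $T\setminus S_g$ with the smallest $v_j$. By (3), $\gamma k\ge s_g+1$, so
$$
|T'|=s_g+b-\lfloor\gamma b\rfloor\le s_g+1+(1-\gamma)k\le k.
$$
By (10), $v[A']\le\gamma\kappa^2e=e/(24\kappa^2)$. Using (10), (11) and $\tau/4\le\tau a$, we obtain
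$$
\Lambda(T')\ge\frac{e}{8\kappa^2}-4\tau a+\frac{\gamma\tau b}4\ge\frac{e}{16\kappa^2}+\frac{\gamma\tau b}4\ge\frac\gamma4\Phi(T).
$$

Finally, $w[T^+]\ge w[T']$. Apply (13) to $T^+$ and (14) to $T'$ to get
$$
\Phi(T)-\Phi(T^+)\ge\frac\gamma4\Phi(T)-6\varepsilon\tau d\ge\frac\gamma8\Phi(T).\qquad∎
$$

*Completion of the proof.* Work on the events of Lemmas 1 and 3. By (4) and Lemma 1, $\|B_j\|_2^2\ge\theta^2/C$ on $S_g$. Since $\lambda\le CL/m$, $N\ge m/8$ and $\hat r\le Cr$,
$$
\tau\le CC_\tau(L+\sqrt{rL})/m\le CC_\tau\theta^2/C_*.
$$
Thus Lemma 4 applies when $C_*$ is large. Lemma 1 also gives
$$
\Phi(\emptyset)\le\kappa^{-1}\operatorname{tr}(Q^{-1}D)\le10r<n\lambda\le n\tau.
$$
After $\lceil192\kappa^4\log n\rceil$ updates, $\Phi(T)<\tau$, which forces $d(T)=0$. Summing the failure probabilities over the groups and adding that of the labels gives at most $\eta$. ∎

### C Proof of Theorem 2

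With equal priors, any $\Sigma_B=\Gamma\Gamma^\top$ of rank at most $G-1$ is realized by $[\mu_1,\dots,\mu_G]=\sqrt G\,\Gamma W^\top$. In each construction the means are fixed and only the covariances vary. Constants in this section are absolute.

Let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. For symmetric $A,A'$ of operator norm at most $1/2$, Gaussian integration gives
$$
\int\frac{\varphi_{I+A}\,\varphi_{I+A'}}{\varphi_I}=\det(I-AA')^{-1/2}. \tag{15}
$$

#### C.1 Part (a)

Let $r'=\min(r,s-1)\ge r/2$, and let $\Sigma_B$ be the coordinate projection onto $[r']$. Under the null, every $\Sigma_g$ is $I$. Then $S=[r']$, and the nonzero rows of each $\Theta_g$ have norm $1/2$.

Under the alternative, draw a group $g$, an index $j>r'$ and a vector $u\in\{\pm1/\sqrt{r'}\}^{r'}\times\{0\}^{p-r'}$, uniformly and independently. Change only $\Sigma_g$, to
$$
I+2\theta(ue_j^\top+e_ju^\top),
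$$
where $e_j$ is the $j$th coordinate vector. Block inversion shows that $(\Sigma_g+\Sigma_B)^{-1}$ has leading block $(2I-4\theta^2uu^\top)^{-1}\succeq I/2$, and that its $(j,[r'])$ block has norm $\theta/(1-2\theta^2)$. Since $\|\Theta_{g,i}\|_2$ is the norm of its $(i,[r'])$ block, every alternative lies in $\mathcal P(s,r,\theta)$ and has $S=[r']\cup\{j\}$.

By (15), the likelihood ratios of two alternatives have inner product one under the null unless they share both $g$ and $j$. In that case, with $\xi=\langle u,u'\rangle$ and $x=6n\theta^2/G$, the inner product is
$$
\Big(1+\frac1G\,\frac{4\theta^2\xi}{1-4\theta^2\xi}\Big)^n\le e^{x|\xi|}.
$$
As $\xi$ is an average of $r'$ independent signs, $\mathbb Ee^{x|\xi|}\le2\exp\{\min(x,x^2/r)\}$.

The hypothesis gives $x\le(L_0+\sqrt{rL_0})/8$. Considering $r\le L_0$ and $r>L_0$ separately, we get $\min(x,x^2/r)\le L_0/4$. The chi-square divergence of the mixture from the null is therefore at most
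$$
\frac{2(pG)^{1/4}}{G(p-r')}\le4(pG)^{-3/4}<1,
$$
because $pG\ge8$. The total variation distance is at most $1/2$. The two errors of the test based on $\{\widehat S=[r']\}$ thus sum to at least $1/2$. ∎

#### C.2 Part (b)

Let $C_1$ be a large constant. If $s\theta^2\le C_1$ or $\log(1/\theta)\le14$, then $s^{1-14/\log(1/\theta)}\le C_1/\theta^2$, and part (a) applies for $c\le1/(48C_1)$. Assume that neither holds.

Let $K$ be the largest integer with $17^K\le1/(12\theta)$. Then $K\ge4$, $2K\le\log s$ and $\log(1/\theta)\le7K$. In particular,
$$
n/G\le c\,s^{1-2/K}. \tag{16}
$$

*Step 1: the models.* Put $b=\lfloor1/(4\theta^2)\rfloor$, $q=\lfloor s\theta^2\rfloor-1$ and $j=qb+1$. Split $[qb]$ into $q$ blocks of size $b$, and let $\Pi$ project onto the span of their indicator vectors. Choose a unit vector $a$ supported in $[qb]$ with $\Pi a=0$. Set $\Sigma_B=\Pi+aa^\top$, which has rank $q+1\le r$.

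Let $y=(a+e_j)/\sqrt2$ and $y'=(a-e_j)/\sqrt2$. Let $\mathcal V$ be the space of vectors supported in $[j]$ and orthogonal to $y'$ and to the range of $\Pi$. It contains $y$, and its dimension $d=q(b-1)$ lies in $[s/5,s/4]$.

Take $\Sigma_g=I$ for $g\ge2$. Let $\Sigma_1$ act as a matrix $M$ on $\mathcal V$, as $1/\omega$ on $y'$, and as the identity on their orthogonal complement. Here $I\preceq M\preceq\frac32I$ and $\frac23\le\omega\le1$. For every $g$,
$$
\Theta_g\Theta_g^\top=\frac\Pi4+\frac{\Sigma_g^{-1}aa^\top\Sigma_g^{-1}}{(1+a^\top\Sigma_g^{-1}a)^2}.
$$
All rows in $[qb]$ have squared norm at least $1/(4b)\ge\theta^2$. The only other row that can be nonzero is $\Theta_{1,j}$. With $\omega(M)=y^\top M^{-1}y$, we have $e_j^\top\Sigma_1^{-1}a=\{\omega(M)-\omega\}/2$ and $a^\top\Sigma_1^{-1}a\le1$. Hence the model lies in $\mathcal P(s,r,\theta)$ in each of the following cases:

- $\omega=\omega(M)$, in which case $S=[qb]$;
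- $|\omega-\omega(M)|\ge4\theta$, in which case $S=[qb+1]$.

*Step 2: the priors.* Let $\nu_0$ and $\nu_1$ be the laws of $l/(2K)$, where $l\sim\operatorname{Bin}(K,1/2)$ is conditioned to be even or odd, respectively. Their difference is a $K$th finite difference, so their moments of order below $K$ agree. Also,
$$
\int\frac{d(\nu_0-\nu_1)(t)}{1+t}=2^{1-K}\frac{K!\,(2K)^{-K}}{\prod_{l=1}^K\{1+l/(2K)\}}\ge2(6e)^{-K}\ge24\theta.
$$

For $i\in\{0,1\}$, let $\mathcal M_i$ be the law of
$$
M=O\operatorname{diag}(1+t_1,\dots,1+t_{\lfloor d/2\rfloor},1,\dots,1)\,O^\top,
$$
where $O$ is Haar orthogonal and the $t$'s are independent draws from $\nu_i$. Let $\omega_i$ be the mean of $\omega(M)$ under $\mathcal M_i$. Since $\lfloor d/2\rfloor/d\ge1/3$, we have $\omega_0-\omega_1\ge8\theta$. The vector $O^\top y$ is uniform on the sphere, so $\omega(M)$ has variance at most $2/d$ given the $t$'s. Its conditional mean has variance at most $1/d$. Thus $\operatorname{var}\omega(M)\le3/d$.

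The null prior draws $M\sim\mathcal M_0$ and sets $\omega=\omega(M)$. The alternative prior draws $M\sim\mathcal M_1$ and sets $\omega=\omega_0$. By Chebyshev's inequality, the alternative is in the second case of Step 1 except with probability $3/(16d\theta^2)\le1/10$, provided that $C_1$ is large.

*Step 3: the mixtures are close.* Condition on the labels and suppose, for a small constant $c_1\le1/20$, that
$$
n_1+2K\le c_1d^{1-2/K}. \tag{17}
$$
First replace $\omega(M)$ by $\omega_0$ in the null prior. Given $M$, the Kullback–Leibler divergence is at most $Cn_1\{\omega(M)-\omega_0\}^2$. By Pinsker's inequality, the mixture changes by at most $C\sqrt{n_1/d}\le1/10$ in total variation.

Next change the laws of the $t$'s from $\nu_0$ to $\nu_1$, one at a time. Group the coordinate being changed with the coordinates whose eigenvalue is fixed at one. This block has dimension $d'\ge d/2$. By Haar invariance, we may rotate it by an independent Haar matrix before applying $O$. The data are then a common randomization of $n_1$ observations from $\mathcal N(0,I_{d'}+tuu^\top)$, where $u$ is uniform on the sphere and $t\sim\nu_i$.

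Let $f_i$ be the likelihood ratio of this last mixture with respect to standard Gaussian observations. Write $(x)_l$ for the rising factorial. By (15), two mixture components have inner product $(1-tt'\langle u,u'\rangle^2)^{-n_1/2}$. Expanding it and using $\mathbb E\langle u,u'\rangle^{2l}=(1/2)_l/(d'/2)_l$ gives
$$
\|f_0-f_1\|_{L^2}^2=\sum_{l\ge K}\frac{(n_1/2)_l}{(d'/2)_l}\,\frac{(1/2)_l}{l!}\Big\{\int t^l\,d(\nu_0-\nu_1)\Big\}^2\le\Big(\frac{n_1+2K}{d'}\Big)^K.
$$
The inequality uses $n_1\le d'$, $(1/2)_l\le l!$ and $0\le t\le1/2$. By (17), all the replacements together cost at most
$$
d\,\{2(n_1+2K)/d\}^{K/2}\le(2c_1)^{K/2}\le1/10
$$
in total variation.

It remains to ensure (17). Choose $C_1$ so large that $2K\le\log s\le c_1\sqrt d/2$, and then take $c\le c_1/200$. By Markov's inequality, $n_1\le20n/G$ with probability at least $19/20$, and (16) then implies (17).

The two mixtures are therefore within $1/20+1/10+1/10=1/4$ in total variation. Applying the test based on $\{\widehat S=[qb]\}$ gives
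$$
2\sup_{\mathcal P(s,r,\theta)}\Pr(\widehat S\ne S)\ge1-\tfrac14-\tfrac1{10}>\tfrac12.\qquad∎
$$

### D Proof of Theorem 3

By translation invariance, assume $\mu=0$. Condition (2) and Proposition 2.1 give $n\to\infty$ and
$$
|S|\le G\kappa r/\theta^2=\mathcal O(n/\log p)=o(n).
$$

The identity $\Theta_g^\top\Sigma_g\Theta_g=D_g(I+D_g)^{-2}$ shows that $\|\Theta\|_2$ is bounded. Together with the lower bound on $\Theta^\top\Theta$, it also shows that the eigenvalues of $D_g$ lie in a fixed compact subset of $(0,\infty)$. As in (5), $\|\Gamma_S\|_2$ is then bounded. So are the norms $\|\mu_{g,S}\|_2$, because $[\sqrt{\pi_1}\mu_1,\dots,\sqrt{\pi_G}\mu_G]=\Gamma W^\top$.

On $S$, the sample means and covariances have errors $\mathcal O_P(\sqrt{|S|/n})$ in Euclidean and operator norm. Also $\hat\pi-\pi\to0$ in probability. Since $\Theta_{g,S_g}=\{(\Sigma_g+\Sigma_B)_{S_gS_g}\}^{-1}\Gamma_{S_g}$, Theorem 1 yields $\|\widehat\Theta-\Theta\|_F=o_P(1)$. Hence the estimated projected means and covariances are consistent, and $(\widehat\Theta-\Theta)^\top X=o_P(1)$. The matrices $\Theta^\top\Sigma_g\Theta$ are uniformly nonsingular, so each sample discriminant function at $X$ differs from its population version by $o_P(1)$.

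It remains to exclude near ties. From any subsequence, extract a further one along which $\pi_g$, $\Theta^\top\mu_g$ and $\Theta^\top\Sigma_g\Theta$ converge. For $g\ne h$ we have $\mu_g-\mu_h=\Gamma u$ with $\|u\|_2^2=1/\pi_g+1/\pi_h$. Therefore
$$
\Theta_1^\top(\mu_g-\mu_h)=(I+D_1)^{-1}D_1u
$$
stays away from zero, and the limiting projected means are distinct. The difference of two limiting discriminant functions is thus a nonzero polynomial. It vanishes with probability zero under the limiting Gaussian mixture. The sample and population minimizers therefore agree with probability tending to one. ∎
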